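# The Cost of Convexity by Construction for Objective Function Approximation in Amortized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximators that are convex by construction are used in amortized optimization because their global minimizers can be found reliably. This study asks whether any such architecture, existing or future, can match the size of unconstrained networks on convex targets up to a polynomial. One exists if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, an inclusion that would collapse the polynomial hierarchy. Apart from convexity, the only requirement on the architecture is efficient evaluation. The hard targets are convex functions from $[0,1]^m$ to $[0,1]$ with Lipschitz constant $O(1/\sqrt m)$, represented exactly by ReLU networks of polynomial size. If the inclusion fails, no convex architecture attains mean absolute error $0.49$ on these targets at polynomial size, although a constant attains $0.5$. Under an exponential version of the assumption, the required size is $2^{m/\operatorname{polylog}m}$, which nearly matches the size $2^{O(m)}$ of max-affine networks. The same bounds hold for monotone architectures. In the uniform norm, they also hold for non-convex architectures that guarantee global minimization when bounds or linear costs are changed.

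## I. Introduction

In the objective function approximation method of amortized optimization, an objective is learned in advance and the learned function is minimized in operation [1], [2]. To make the minimization reliable, the approximator is often designed to be convex for every value of its network parameters. Examples include max-affine (MA) and log-sum-exp (LSE) networks [3], their parameterized versions PMA and PLSE [4], and input convex neural networks (ICNNs) [5].

Kim and Kim [1] described the central difficulty as a trade-off between expressiveness and shape. Their parameterized convex minorant (PCM) method adds a nonnegative gap function to a convex approximator. In their universal approximation proof, the convex part approximates the greatest convex minorant of the objective. That proof gives no bound on size, and the question of size is already present for convex objectives: *if a convex function has a small unconstrained network, does it also have a small model whose convexity is guaranteed?*

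Negative answers are known for particular architectures. Gagneux et al. found convex ReLU networks that ICNNs of the same architecture cannot represent [6]. Hertrich and Loho derived exponential lower bounds for ICNNs from the extension complexity of polytopes [7], [8]. Hertrich and Stargalla separated ICNNs exponentially from general networks [9], and Black et al. separated one linear program from a difference of two [10]. An exponential bound for semidefinite lifts of the matching polytope is given in [11]. For monotonicity, the corresponding separations are due to Razborov and Tardos [12], [13]. These results are unconditional, but each depends on a specific representation and leaves room for a better architecture.

The hardness of recognizing convexity [14] does not settle the question either. A small convex replacement for a network need not be easy to find, and it comes with no proof that it is close to the network.

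In this study, the question is answered for all efficiently evaluable architectures at once. An architecture with polynomial overhead is shown to exist exactly when $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. The lower bound is therefore conditional, and its assumption is necessary. The error threshold $1/2$ is optimal. Under a stronger assumption, no convex architecture improves on the MA network by more than a polylogarithmic factor in the exponent.

The proof associates two distributions with a graph. If the graph is 3-colorable, a sample of the second is the average of six samples of the first, so no convex function has a larger mean on the second. If the graph is far from 3-colorable, a small convex ReLU network equals $0$ on the first and nearly $1$ on the second. A model that is convex by construction and reproduces this gap is thus a checkable proof of non-colorability, in the spirit of Cook and Reckhow [15].

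The main difficulty is to make the network small, because the separating function is a maximum of exponentially many affine functions. For this purpose, secret shares are placed in the input so that the active affine function can be decoded whenever it is needed. The averaging over color permutations is borrowed from the zero-knowledge protocol of [16]. The shares are Shamir's [17], and their use resembles the detection of double spending in [18]. The pairing of assignments with shifted constraints is familiar from [19], [20].

Section II fixes the model and the assumptions. Section III states the lower bounds and shows their optimality. Section IV applies them to existing approximators, and Section V discusses limitations. The lower bounds are proved in the appendices.

## II. Preliminaries

### A. Notation and ReLU networks

Let $U_m:=[0,1]^m$, $[n]:=\{1,\dots,n\}$, and $(t)_+:=\max(0,t)$. The field with three elements is $\mathbb F_3$. For a set $T$ of coordinates, $\mathbf 1_T$ is its indicator vector, $T^c$ is its complement, and $u(T):=\sum_{\alpha\in T}u_\alpha$. Vectors are ordered coordinatewise.

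A *ReLU network* is a feed-forward network with activation $(\cdot)_+$ and rational weights. Its *size* is the number of bits in its description. The maximum or minimum of two numbers takes one hidden layer. A network is called convex if its function is convex on $U_m$.

### B. Complexity assumptions

A nondeterministic circuit accepts an input if some value of its auxiliary inputs makes it output $1$. Let $\nu(k)$ be the least size of a nondeterministic Boolean circuit that accepts exactly the unsatisfiable 3-CNF formulas with $k$ clauses.

**Assumption 1.** The function $\nu$ is not polynomially bounded. Equivalently, $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.

**Assumption 2.** The function $\log\nu(k)$ is not $o(k)$.

If Assumption 1 fails, the polynomial hierarchy collapses to its third level [21]. Assumption 2 is the nonuniform nondeterministic version of the exponential time hypothesis; see [22] for related hypotheses. It is used only for the exponential bounds.

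### C. Graph coloring and error-correcting codes

Two known results are used. All their constants are absolute and may be taken rational.

**Lemma 3 (Gap 3-coloring [23]–[25]).** There are constants $\Delta,C_0\ge1$ and $\gamma\in(0,1)$, and a polynomial-time reduction with the following properties. For large $k$, it maps a 3-CNF formula with $k$ clauses to a graph of maximum degree at most $\Delta$ on $n$ vertices, where $k\le n\le k(\log k)^{C_0}$. If the formula is satisfiable, the graph is 3-colorable. Otherwise, every assignment of three colors leaves at least $3\Delta\gamma n$ monochromatic edges.

This form is obtained as follows. Dinur's quasi-linear PCP theorem [23] gives a 3-CNF formula with a constant gap and $k(\log k)^{O(1)}$ clauses. The usual reduction to 3-coloring is applied, with the edges of the palette and variable triangles repeated in every clause gadget that uses them. Degrees are then bounded by expander replacement [24], with each equality constraint realized by two new adjacent vertices joined to both of its ends. These steps change the size and the gap by constant factors. Disjoint copies give $n\ge k$.

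A graph of maximum degree at most $\Delta$ with the last property in Lemma 3 is called *far from colorable*. In such a graph, every vertex set inducing a 3-colorable subgraph omits at least $3\gamma n$ vertices.

**Lemma 4 (Good codes [26]).** There are an integer $K$ and a constant $\delta>0$ such that, for every $n$, there are maps
$$\mathrm{Enc}:\mathbb F_3^n\to\mathbb F_3^{Kn},\qquad \mathrm{Dec}:\mathbb F_3^{Kn}\to\mathbb F_3^n$$
with circuits of size $n^{O(1)}$, and $\mathrm{Dec}(w)=\sigma$ whenever $w$ differs from $\mathrm{Enc}(\sigma)$ in at most $\delta n$ positions.

The ternary statement follows from the binary one by writing each message symbol with two bits and padding.

### D. Existing approximators and problem formulation

**Definition 1 (Architecture).** An *architecture* assigns a function $f_\theta:U_m\to\mathbb R$ to each dimension $m$ and each binary string $\theta$. The *size* of $f_\theta$ is the length $|\theta|$. The architecture is

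- *efficient* if $f_\theta(u)$ can be computed within $1/N$ at rational $u$ by a Boolean circuit of size polynomial in $m$, $|\theta|$, $N$, and the bit length of $u$. The circuit depends only on these four numbers and receives $\theta$ and $u$ as inputs;
- *convex* if every $f_\theta$ is convex;
- *monotone* if every $f_\theta$ is nonincreasing.

Restrictions on the network parameters are included by setting $f_\theta=0$ when a check on $\theta$ fails. Thus MA networks, LSE networks, and ICNNs with ReLU, maxout, or softplus units are efficient convex architectures. So are PMA and PLSE networks at a fixed rational parameter. The string $\theta$ may also consist of an arbitrary network and an efficiently checkable proof of its convexity. No training algorithm is assumed.

The next definition asks only for the benefit that convexity is meant to provide. For $y\in\{0,1\}^m$, let
$$V_\theta(y):=\inf_{0\le u\le y}f_\theta(u),\qquad W_\theta(y):=\inf_{u\in U_m}\Big(f_\theta(u)+\sum_{\alpha:\,y_\alpha=0}u_\alpha\Big).\tag{1}$$

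**Definition 2 (Solvable architecture).** An architecture, convex or not, is *solvable* if one of the maps $(\theta,y)\mapsto V_\theta(y)$ and $(\theta,y)\mapsto W_\theta(y)$ is finite and can be computed within $1/N$ by circuits of size polynomial in $m$, $|\theta|$, and $N$.

The problem is to determine whether some architecture of these kinds approximates every small ReLU network of the corresponding shape at polynomial size.

## III. Main results

Throughout, $\eta\in(0,1/2)$ is a fixed rational number.

### A. Lower bound for convex architectures

**Theorem 5 (Cost of convexity by construction).** There are an absolute constant $C$, a constant $L=O(1/\eta)$, and a family $\mathcal H$ of pairs $(f,P)$ with the following properties. In each pair, $P$ is a probability distribution on some $U_m$, and $f:U_m\to[0,1]$ is a convex nonincreasing ReLU network of size $m^{O(1)}$ satisfying
$$|f(u)-f(u')|\le\frac Lm\lVert u-u'\rVert_1\le\frac L{\sqrt m}\lVert u-u'\rVert_2.\tag{2}$$
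Given any efficient convex architecture, let $s(m)\in[m,\infty]$ be the least number such that every $(f,P)\in\mathcal H$ of dimension at most $m$ admits $\theta$ with $|\theta|\le s(m)$ and
$$\mathbb E_{u\sim P}\,|f_\theta(u)-f(u)|\le\tfrac12-\eta.\tag{3}$$
Set $s(m)=\infty$ if no such number exists. Then, for all large $k$,
$$\nu(k)\le s\big(\lceil k(\log k)^C\rceil\big)^{O(1)}.\tag{4}$$
Consequently:

1. Under Assumption 1, $s$ is not polynomially bounded.
2. Under Assumption 2, $s(m)\ge2^{m/(\log m)^{C+1}}$ for infinitely many $m$.

*Proof.* See Appendix A. ∎

The family $\mathcal H$ does not depend on the architecture, and inequality (4) is unconditional.

The networks in $\mathcal H$ contain a decoder and may be deep. If the bounds on the range and on the Lipschitz constant are dropped, a fixed depth suffices, and Lemmas 3 and 4 are not needed.

**Theorem 6 (Targets of fixed depth).** Conclusion 1 of Theorem 5 also holds for a family of pairs $(f,P)$ in which $f$ is a convex nonincreasing ReLU network of size $m^{O(1)}$ with seven hidden layers, taking each of the values $0$ and $1$ with $P$-probability $1/2$.

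*Proof.* See Appendix B. ∎

### B. Lower bound for monotone and solvable architectures

The same targets are hard for architectures that need not be convex.

**Theorem 7 (Cost of monotonicity and of guaranteed minimization).** Inequality (4) and conclusions 1 and 2 hold, with the same targets $f$, for

- every efficient monotone architecture, with $P$ replaced by another distribution $P'$ that does not depend on the architecture;
- every solvable architecture, with (3) replaced by $\lVert f_\theta-f\rVert_\infty\le\frac12-\eta$.

*Proof.* See Appendix C. ∎

Lipschitz constraints are also covered. Let $\bar u$ be the mean of the coordinates of $u$. If every $f_\theta$ in an efficient architecture is 1-Lipschitz for the norm $\lVert\cdot\rVert_1/m$, then $L(f_\theta(u)-\bar u)$ defines a monotone architecture. The bounds therefore apply to approximating the 1-Lipschitz targets $\bar u+f(u)/L$ within $(\frac12-\eta)/L$.

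### C. Optimality

The constant function $1/2$ has error at most $1/2$ on every target in $\mathcal H$, so the threshold in (3) is optimal. The following standard estimate shows that the exponent in conclusion 2 is optimal up to a polylogarithmic factor.

**Theorem 8 (Upper bound).** For fixed $L$ and $\epsilon>0$, every convex $f:U_m\to[0,1]$ satisfying (2) is uniformly within $\epsilon$ of an MA network, and of an LSE network, of size $2^{O(m)}$.

*Proof.* Divide $U_m$ into $N^m$ equal cubes, where $N=\lceil3L/\epsilon\rceil$, and take a supporting affine function at each center. Every point is within $\ell_1$-distance $m/(2N)$ of a center, and all slopes are bounded by $L/m$. The maximum of these functions is therefore within $L/N\le\epsilon/3$ of $f$. Rounding each coefficient to $O(\log(2m))$ bits adds at most $\epsilon/3$. An LSE network with temperature $T$ differs from the corresponding MA network by at most $Tm\log N$, and $T$ can be chosen to make this at most $\epsilon/3$. ∎

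Finally, Assumption 1 cannot be weakened.

**Theorem 9 (Characterization).** The following statements are equivalent. Here *polynomial overhead* means a size polynomial in $m$ and in the size of the given network.

(a) $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.

(b) Some efficient convex architecture represents every convex ReLU network exactly, with polynomial overhead.

(c) Some efficient convex architecture approximates every convex ReLU network with values in $[0,1]$ uniformly within $0.49$, with polynomial overhead.

(d) Some solvable architecture has the approximation property in (c).

*Proof.* A ReLU network $f$ is non-convex exactly when $2f((u+u')/2)>f(u)+f(u')$ for some $u,u'\in U_m$. Once the activation patterns at these three points are guessed, linear programming decides whether such points exist. Convexity of ReLU networks is therefore in $\mathsf{coNP}$.

Under (a), convexity has certificates that are verified by polynomial-size circuits. Read $\theta$ as a network together with a certificate. Let $f_\theta$ be that network if the certificate is accepted, and $0$ otherwise. This architecture satisfies (b). It is also solvable, because the ellipsoid method minimizes a convex ReLU network over a box in polynomial time [27, Sec. 4.3]. Hence (a) implies (b) and (d).

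Clearly, (b) implies (c). By Theorems 5 and 7 with $\eta=0.01$, each of (c) and (d) implies (a). ∎

## IV. Implications for existing approximators

### A. Case 1: Parameterized convex minorants

Regard a target $f$ from $\mathcal H$ as an objective that does not depend on the parameter $x$, and fix a rational $x$. The greatest convex minorant of $f$ is $f$ itself. Suppose that the approximator $\hat f=f^{\mathrm{PCM}}+f^{\mathrm{gap}}$ of [1] is uniformly within $\epsilon$ of $f$. Since $f^{\mathrm{gap}}\ge0$,
$$\mathbb E_P\,|f^{\mathrm{PCM}}-f|\le\mathbb E_P\,f^{\mathrm{gap}}+\epsilon.$$
Reducing the mean gap to $\frac12-\eta-\epsilon$ therefore requires a PCM of the size given in Theorem 5, whichever efficient convex architecture is used. For comparison, the zero minorant has mean gap at most $1/2$.

On the other hand, every target is a difference of two maxout ICNNs of polynomial size. This follows by applying $(g-h)_+=\max(g,h)-h$ at each unit, as in [7].

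### B. Case 2: Changes of constraints and costs after training

In predictive control, $V_\theta$ in (1) describes disabling some inputs, and $W_\theta$ describes charging for them. By Theorem 7, a single trained approximator cannot in general be compact and also guarantee the global minimum under all such changes.

This is consistent with [1], where the guarantee concerns one fixed feasible set and no added cost. If $y$ is included in the parameter $x$, the PCM method minimizes a different approximator for each $y$, which lies outside Definition 2.

## V. Conclusion

The existence of a convex architecture with only polynomial overhead over unconstrained networks was shown to be equivalent to $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Unless the polynomial hierarchy collapses, the trade-off between expressiveness and shape therefore persists under every efficient design, even for convex objectives. Under Assumption 2, MA and LSE networks are nearly optimal in the worst case.

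The targets and distributions were constructed for the proof, and the results do not predict the performance of an architecture on a particular application. Remaining problems include approximation under the uniform distribution, high accuracy in fixed dimension, and removal of the polylogarithmic factor in the exponent.

## Appendix A: Proof of Theorem 5

The two distributions are constructed first. The construction and its lemmas are also used in Appendices B and C.

Fix $n$, a map $\mathrm{Enc}:\mathbb F_3^n\to\mathbb F_3^J$, and a set $\Lambda$ of *links*. Each link $\ell$ joins a vertex $v(\ell)\in[n]$ to a position $j(\ell)\in[J]$, and every vertex has a link. These data depend only on $n$. The numbers $J$ and $|\Lambda|$ and the circuit size of $\mathrm{Enc}$ are $n^{O(1)}$.

Let $G=([n],E)$ be a graph, with edges written as $e=(i,i')$, $i<i'$. The coordinates of $u$ are indexed by $(\Lambda\sqcup E)\times\mathbb F_3^2$, so that $m=9(|\Lambda|+|E|)$. The nine coordinates of a link or an edge form its *block*. The block of $\ell$ is *owned* by $v(\ell)$, and the block of $(i,i')$ is owned by $i$.

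Let $\Omega:=\mathbb F_3^n\times\mathbb F_3^\Lambda$. For $(z,t)\in\Omega$, let $u^0(z,t)$ be the indicator vector of
$$\{(\ell,z_{v(\ell)},t_\ell):\ell\in\Lambda\}\ \cup\ \{(e,z_i,z_{i'}):e=(i,i')\in E\}.$$
For $(\sigma,\rho)\in\Omega$, let
$$\begin{aligned}Y(\sigma,\rho):={}&\{(\ell,\,a,\,\rho_\ell+a\,\mathrm{Enc}(\sigma)_{j(\ell)}):\ell\in\Lambda,\ a\in\mathbb F_3\}\\&\cup\{(e,a,a'):e=(i,i')\in E,\ a-\sigma_i\ne a'-\sigma_{i'}\}.\end{aligned}\tag{A.1}$$
In the block of a link, $Y$ is a line whose slope is a symbol of $\mathrm{Enc}(\sigma)$. Any two of its three points determine that symbol. In the block of an edge, $Y$ has six points.

Let $u^1(\sigma,\rho)$ equal $1/3$ on the link coordinates of $Y(\sigma,\rho)$, $1/6$ on its edge coordinates, and $0$ elsewhere. Let $P_G$ be the equal mixture of the laws of $u^0(\omega)$ and $u^1(\omega)$, where $\omega$ is uniform in $\Omega$.

**Lemma 10.** If $G$ is 3-colorable, there are six bijections $\Phi_\pi$ of $\Omega$ such that, for all $\omega$,
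$$u^1(\omega)=\frac16\sum_\pi u^0(\Phi_\pi\omega),\qquad u^0(\Phi_\pi\omega)\le\mathbf 1_{Y(\omega)}.$$

*Proof.* Let $w\in\mathbb F_3^n$ be a proper coloring. For each permutation $\pi$ of $\mathbb F_3$, define $\Phi_\pi(\sigma,\rho):=(z,t)$ by
$$z_i=\pi(w_i)+\sigma_i,\qquad t_\ell=\rho_\ell+z_{v(\ell)}\,\mathrm{Enc}(\sigma)_{j(\ell)}.$$
This is a bijection, because $z$ determines $\sigma$, and then $t$ determines $\rho$. By (A.1), the support of $u^0(z,t)$ lies in $Y(\sigma,\rho)$. For uniform $\pi$, each $z_i$ is uniform in $\mathbb F_3$. For each edge, $(\pi(w_i),\pi(w_{i'}))$ is uniform among the six pairs of distinct colors. The average is therefore $u^1(\sigma,\rho)$ in every block. ∎

For each vertex $i$, let $\mathcal T_i$ consist of the following sets of coordinates, called *checks*:

- the block of each link $\ell$ with $v(\ell)=i$;
- for each edge $e=(i,i')$, each pair of links with $v(\ell)=i$ and $v(\ell')=i'$, and each $a,a'\in\mathbb F_3$, the set
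$$\{(e,a,a')\}\ \cup\ \{(\ell,c,b):c\ne a\}\ \cup\ \{(\ell',c,b):c\ne a'\}.\tag{A.2}$$

Every check has at most 13 elements. Every vector $u^0(z,t)$ has an entry $1$ in every check. In (A.2), such an entry lies in the first set if $(z_i,z_{i'})=(a,a')$, and in one of the other two sets otherwise.

**Lemma 11.** Let $H$ be a set of coordinates, and let $Y=Y(\sigma,\rho)$. Call a vertex $i$ *clean* if $H$ meets every check in $\mathcal T_i$ and $H\setminus Y$ meets no block owned by $i$. Call a clean vertex *open* if the block of each of its links contains at least two elements of $H$. Then the clean vertices that are not open induce a 3-colorable subgraph.

*Proof.* Each such vertex $i$ has a link $\ell_i$ whose block contains exactly one element of $H$, say $(\ell_i,z_i,b_i)$. Let $e=(i,i')$ join two such vertices. The check (A.2) for $e,\ell_i,\ell_{i'},z_i,z_{i'}$ meets $H$, and it can do so only at $(e,z_i,z_{i'})$. This coordinate lies in $Y$ because $i$ is clean. Hence $z_i-\sigma_i\ne z_{i'}-\sigma_{i'}$, and $i\mapsto z_i-\sigma_i$ is a proper coloring. ∎

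The next two lemmas turn a good approximator into a proof of non-colorability. Let $\mathcal G$ be a class of graphs on $[n]$, and let $s\ge n$. The class $\mathcal G$ is said to be *certified* if a nondeterministic circuit of size $s^{O(1)}$ accepts every graph in $\mathcal G$ and rejects every 3-colorable graph on $[n]$. The first lemma is Adleman's argument [28].

**Lemma 12.** Let $S(G,\theta,\omega)\in[-6,6]$ be computable within $\eta/8$, for $|\theta|\le s$, by a circuit of size $s^{O(1)}$. Suppose that $\mathbb E_\omega S\le0$ for all such $\theta$ when $G$ is 3-colorable, and $\mathbb E_\omega S\ge\eta$ for some such $\theta$ when $G\in\mathcal G$. Then $\mathcal G$ is certified.

*Proof.* There are at most $2^{n^2+s+1}$ pairs $(G,\theta)$. By Hoeffding's inequality and a union bound, some list of $O((n^2+s)/\eta^2)$ elements of $\Omega$ gives an empirical mean within $\eta/8$ of $\mathbb E_\omega S$ for all pairs simultaneously. Fix this list in the circuit. The circuit guesses $\theta$ and accepts if the computed empirical mean is at least $\eta/2$. Its total error is at most $\eta/4$. ∎

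**Lemma 13.** Consider an efficient convex architecture. Suppose that for every $G\in\mathcal G$ there are a function $f$ with
$$f(u^0(\omega))=0,\qquad 1-\eta\le f(u^1(\omega))\le1\qquad\text{for all }\omega\in\Omega,\tag{A.3}$$
and a string $\theta$ with $|\theta|\le s$ satisfying (3) for $P=P_G$. Then $\mathcal G$ is certified.

*Proof.* Write $[t]_B:=\min(B,(t)_+)$, and let
$$S(G,\theta,\omega):=[f_\theta(u^1(\omega))]_1-[f_\theta(u^0(\omega))]_6.$$
A circuit containing one evaluator for each of the polynomially many input lengths computes $S$ within $\eta/8$.

If $t\le\frac16\sum_\pi t_\pi$, then $[t]_1\le\frac16\sum_\pi[t_\pi]_6$. Indeed, the right side is at least $1$ if some $t_\pi\ge6$, and is at least $(t)_+$ otherwise. Lemma 10 and Jensen's inequality therefore give $\mathbb E_\omega S\le0$ for 3-colorable $G$ and every $\theta$.

For $G\in\mathcal G$ and the given $\theta$, both truncations are 1-Lipschitz and fix the values in (A.3). Hence
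$$\mathbb E_\omega S\ge1-\eta-2\,\mathbb E_{P_G}|f_\theta-f|\ge\eta,$$
and Lemma 12 applies. ∎

*Proof of Theorem 5.* The targets are built from the concave nondecreasing functions
$$d_\sigma(u):=\min_{\rho\in\mathbb F_3^\Lambda}u\big(Y(\sigma,\rho)^c\big).\tag{A.4}$$

**(Step 1) Choice of the links.** Take $\mathrm{Enc}$ from Lemma 4, so that $J=Kn$. As in [29], the symbols are distributed over the vertices by an expanding bipartite graph. Choose $D$ independent uniformly random $K$-to-one maps $[Kn]\to[n]$, and link each position to its image under each map.

For a fixed set of at least $\gamma n$ vertices and a fixed set of more than $\delta n/2$ positions, the probability that no link joins them is at most $(1-\gamma)^{D\delta n/2}$. There are at most $2^{(K+1)n}$ such pairs of sets. For a large absolute constant $D$, the links can therefore be fixed so that
$$\text{every set of at least }\gamma n\text{ vertices is linked to all but at most }\delta n/2\text{ positions.}\tag{A.5}$$
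For graphs of maximum degree at most $\Delta$, the dimension satisfies $n\le m\le9(KD+\Delta)n$.

**(Step 2) The target.** Let $G$ be far from colorable. Set $q:=\lceil\gamma n\rceil$, $\kappa:=\min(\gamma,\delta/2)$, and $M:=26/(\kappa\eta)$. Define
$$\mu_i(u):=\min_{T\in\mathcal T_i}u(T),\qquad \varphi(u):=1-\frac1q\min_{I\subseteq[n],\,|I|=q}\ \sum_{i\in I}\mu_i(u),$$
$$h_\sigma(u):=1-\eta-\frac Mn\,d_\sigma(u),\qquad f_G(u):=\max\Big(0,\ \varphi(u),\ \max_{\sigma\in\mathbb F_3^n}h_\sigma(u)\Big).\tag{A.6}$$
Let $\mathcal H$ consist of the pairs $(f_G,P_G)$ for all graphs that are far from colorable.

The function $f_G$ is a maximum of affine functions with nonpositive slopes and constant terms at most $1$, one of which is zero. It is therefore convex and nonincreasing, with values in $[0,1]$. A coordinate occurs in the checks of at most $\Delta+1$ vertices, so every slope has absolute value at most $\max(M,(\Delta+1)/\gamma)/n$. This proves (2) with $L=O(1/\eta)$.

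At $u=u^0(z,t)$, every $\mu_i$ is at least $1$, so $\varphi(u)\le0$. Moreover, $d_\sigma(u)$ is at least the number of monochromatic edges of $z-\sigma$, which is at least $\gamma n\ge n/M$. Hence $f_G(u^0(z,t))=0$. If $u$ is supported in $Y(\sigma,\rho)$, then $d_\sigma(u)=0$, so
$$f_G(u)\ge1-\eta.\tag{A.7}$$
In particular, (A.3) holds.

**(Step 3) Decoding the active function.** Given a set $H$ of coordinates, form a word $w(H)\in\mathbb F_3^{Kn}$ as follows. For each position $j$, find the first pair $(\ell,a,b),(\ell,a',b')\in H$ with $j(\ell)=j$ and $a\ne a'$, and set $w(H)_j:=(b-b')/(a-a')$. If there is no such pair, set $w(H)_j:=0$. Let $\hat\sigma(H):=\mathrm{Dec}(w(H))$.

Suppose that $h_\sigma(u)>\max(0,\varphi(u))$ and
$$\{\alpha:u_\alpha\ge\eta/13\}\subseteq H\subseteq\{\alpha:u_\alpha\ge\eta/26\}.\tag{A.8}$$
It is claimed that $\hat\sigma(H)=\sigma$.

Let $Y=Y(\sigma,\rho)$ attain the minimum in (A.4). Since $h_\sigma(u)>0$, it follows that $u(Y^c)<n/M$, and (A.8) gives
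$$|H\setminus Y|\le\frac{26}{\eta}\cdot\frac nM=\kappa n.\tag{A.9}$$
Since $\varphi(u)<h_\sigma(u)\le1-\eta$, the $q$ smallest values $\mu_i(u)$ have mean greater than $\eta$. At most $q-1<\gamma n$ vertices therefore have $\mu_i(u)\le\eta$. For every other vertex, each check contains a coordinate with $u_\alpha>\eta/13$ and hence meets $H$. Together with (A.9), this shows that fewer than $2\gamma n$ vertices are not clean.

By Lemma 11 and the choice of $G$, at least $3\gamma n$ vertices are open or not clean. Thus at least $\gamma n$ vertices are open. By (A.5), all but at most $\delta n/2$ positions are linked to an open vertex. By (A.9), at most $\delta n/2$ positions have a link whose block meets $H\setminus Y$.

At every position $j$ outside these two exceptional sets, a pair is found, and it lies on a line of slope $\mathrm{Enc}(\sigma)_j$. Hence $w(H)$ differs from $\mathrm{Enc}(\sigma)$ in at most $\delta n$ positions, and Lemma 4 proves the claim.

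**(Step 4) Exact ReLU representation.** Let $Q$ be a Boolean circuit of size $n^{O(1)}$ that maps $\mathbf 1_H$ to $(o^r)_{r\in\mathbb F_3}$, where $o^r$ is the indicator vector of $Y(\hat\sigma(H),(r,\dots,r))$. Replace AND, OR, and NOT by $\min$, $\max$, and $t\mapsto1-t$. This extends $Q$ to a ReLU network on $U_m$ that is 1-Lipschitz for the maximum norm. Define
$$d(u,o):=\sum_{\text{blocks }B}\ \min_{r\in\mathbb F_3}\ \sum_{\alpha\in B}(u_\alpha-o^r_\alpha)_+.$$
Each $\rho_\ell$ affects only the block of $\ell$, so the minimum in (A.4) separates over the blocks. Thus, for $u\in U_m$,
$$d(u,Q(\mathbf 1_H))=d_{\hat\sigma(H)}(u),\qquad |d(u,o)-d(u,o')|\le m\lVert o-o'\rVert_\infty.\tag{A.10}$$

A continuous network cannot threshold its input exactly, so several thresholds are tried. Let $\tau_p:=\frac\eta{26}\big(1+\frac p{m+1}\big)$. For $p=0,\dots,m$, define
$$\chi^p_\alpha(u):=\min\Big(1,\Big(\frac{u_\alpha-\tau_p}{\tau_{p+1}-\tau_p}\Big)_+\Big),\qquad \varepsilon_p(u):=\sum_\alpha\min\big(\chi^p_\alpha(u),\,1-\chi^p_\alpha(u)\big),$$
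$$\hat h_p(u):=1-\eta-\frac Mn\Big(d\big(u,Q(\chi^p(u))\big)+m\,\varepsilon_p(u)\Big).$$
Round $\chi^p(u)$ coordinatewise to a nearest vector $\mathbf 1_H$. Then $\lVert\chi^p(u)-\mathbf 1_H\rVert_\infty\le\varepsilon_p(u)$, so (A.10) gives
$$\hat h_p(u)\le h_{\hat\sigma(H)}(u)\le f_G(u)\qquad\text{for every }p.$$

Among the $m+1$ disjoint intervals $(\tau_p,\tau_{p+1})$, at least one contains no coordinate of $u$. For this $p$, $\varepsilon_p(u)=0$ and $\chi^p(u)=\mathbf 1_H$, where $H$ satisfies (A.8). If $f_G(u)=h_\sigma(u)>\max(0,\varphi(u))$, Step 3 gives $\hat h_p(u)=f_G(u)$. Therefore,
$$f_G=\max(0,\varphi,\hat h_0,\dots,\hat h_m)\quad\text{on }U_m.$$
The function $\varphi$ is computed by sorting the values $\mu_i$ with $O(n^2)$ minima and maxima. Hence $f_G$ is a ReLU network of size $m^{O(1)}$.

**(Step 5) The size bound.** Let $C:=C_0+1$ and $m_k:=\lceil k(\log k)^C\rceil$. For large $k$, every graph produced by Lemma 3 from $k$ clauses gives a dimension at most $m_k$. If $s(m_k)$ is finite, Lemma 13 with $s=s(m_k)$ certifies the graphs that are far from colorable, for each possible $n$. Composing these circuits with the reduction of Lemma 3 proves (4).

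If $s$ is polynomially bounded, then so is $\nu$, which proves conclusion 1. If $s(m)<2^{m/(\log m)^{C+1}}$ for all large $m$, then (4) gives $\log\nu(k)=O(k/\log k)$, which proves conclusion 2. ∎

## Appendix B: Proof of Theorem 6

*Proof.* Use the construction of Appendix A with $J=n$, with $\mathrm{Enc}$ equal to the identity, and with one link $\ell_{ij}$ between each vertex $i$ and each position $j$. For any graph $G$ that is not 3-colorable, define
$$\varphi(u):=2\sum_i\sum_{T\in\mathcal T_i}(1-u(T))_+,\qquad f(u):=\max\Big(\varphi(u),\ \max_\sigma\big(1-104\,d_\sigma(u)\big)\Big).$$
The function $f$ is convex and nonincreasing. Every check has mass at least $1$ under $u^0(\omega)$ and under $u^1(\omega)$, so $\varphi$ vanishes at both points. Also, $d_\sigma(u^0(\omega))\ge1$ for every $\sigma$, and $d_\sigma(u^1(\sigma,\rho))=0$. Hence $f(u^0(\omega))=0$ and $f(u^1(\omega))=1$.

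**(Step 1) A local formula.** For $\xi,\xi'\in\mathbb F_3$, let
$$A_j(\xi):=\sum_i\min_{r\in\mathbb F_3}u\big(\{(\ell_{ij},a,b):b\ne r+a\xi\}\big),$$
$$B_e(\xi,\xi'):=u\big(\{(e,a,a'):a-\xi=a'-\xi'\}\big).$$
Then $d_\sigma=\sum_jA_j(\sigma_j)+\sum_{e=(i,i')}B_e(\sigma_i,\sigma_{i'})$.

Let $g_j(\xi)$ be the sum of $\min(u_\alpha,u_{\alpha'})$ over all $i$ and all unordered pairs of distinct coordinates that lie on a common line of slope $\xi$ in the block of $\ell_{ij}$. Such a pair cannot lie entirely on a line of another slope, and each coordinate belongs to two such pairs. Therefore,
$$g_j(\xi)\le2A_j(\xi')\qquad\text{for }\xi\ne\xi'.\tag{B.1}$$
Set $p_j(\xi):=(1-26g_j(\xi))_+$ and
$$\hat d:=\sum_j\min_\xi A_j(\xi)+\sum_{e=(i,i')}\min_{\xi,\xi'}\big(B_e(\xi,\xi')+p_i(\xi)+p_{i'}(\xi')\big).$$

**(Step 2) Correctness of the formula.** It is claimed that $f=\max(\varphi,\,1-104\,\hat d)$ on $U_m$.

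Suppose that $\hat d<1/104$, and let $\sigma_j$ minimize $A_j$. By (B.1), $p_j(\xi)>1/2$ for $\xi\ne\sigma_j$. Each edge minimum is thus attained at $(\sigma_i,\sigma_{i'})$, and $\hat d\ge d_\sigma$. Since $\varphi\ge0$, it follows that $\max(\varphi,1-104\hat d)\le f$ everywhere.

Conversely, suppose that $1-104d_\sigma(u)>\varphi(u)$. Then $d_\sigma(u)<1/104$, and every check has mass greater than $1/2$. The set $H:=\{\alpha:u_\alpha>1/26\}$ therefore meets every check and is contained in the minimizing set $Y(\sigma,\rho)$. All vertices are clean, so Lemma 11 gives an open vertex. Its links show that $g_j(\sigma_j)>1/26$ for every $j$. Hence $p_j(\sigma_j)=0$ for every $j$, and $\hat d\le d_\sigma$. This proves the claim.

**(Step 3) Depth and size.** The functions $g_j$ and $\varphi$ take one hidden layer, and $p_j$ and $A_j$ take two. The minima in $\hat d$ have at most nine terms and take four more layers. The last maximum takes one more. Thus $f$ is a ReLU network of polynomial size with seven hidden layers.

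If $s$ were polynomially bounded for the pairs $(f,P_G)$, Lemma 13 would place non-3-colorability in $\mathsf{NP/poly}$. This problem is $\mathsf{coNP}$-complete, which contradicts Assumption 1. ∎

## Appendix C: Proof of Theorem 7

*Proof.* Let $f=f_G$ be given by (A.6). Let $P'$ be the equal mixture of the laws of $u^0(\omega)$ and $\mathbf 1_{Y(\omega)}$, which is supported on $\{0,1\}^m$.

For a monotone architecture, let $F_\theta:=f_\theta$. For a solvable architecture, let $F_\theta$ be whichever of $V_\theta$ and $W_\theta$ can be computed. In each case, $F_\theta$ is nonincreasing on $\{0,1\}^m$ for every $\theta$. For $V_\theta$ and $W_\theta$, this holds because increasing $y$ enlarges the feasible set or removes a nonnegative cost.

The graphs from Lemma 3 give $m\ge k$, so $m\ge L$ may be assumed. Then both minimizations in (1), applied to $f$, have the value $f(y)$. Indeed, $u=y$ attains this value, and monotonicity together with (2) gives
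$$f(u)\ge f(y)-\frac Lm\sum_{\alpha:\,y_\alpha=0}u_\alpha\qquad\text{for all }u\in U_m.$$
Thus $\lVert f_\theta-f\rVert_\infty\le\frac12-\eta$ implies $|F_\theta(y)-f(y)|\le\frac12-\eta$ for every $y$. In both cases of the theorem, the approximating $\theta$ therefore satisfies
$$\mathbb E_{P'}|F_\theta-f|\le\tfrac12-\eta.\tag{C.1}$$

Define
$$S(G,\theta,\omega):=[F_\theta(\mathbf 1_{Y(\omega)})]_1-[F_\theta(u^0(\omega))]_1.$$
If $G$ is 3-colorable, the inequality in Lemma 10 gives $\mathbb E_\omega S\le0$ for every $\theta$. If $G$ is far from colorable, (A.3), (A.7), and (C.1) give $\mathbb E_\omega S\ge\eta$ for the approximating $\theta$. Lemma 12 applies, and Step 5 of Appendix A yields (4) and both conclusions. ∎
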